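\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Beacon-Free Rotary Coverage Control with Order-Optimal Settling Time under Bounded Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharing an unknown region fairly among $N$ agents is slow when each agent talks only to its neighbors and no beacon is available. The existing beacon-free rotary partition has only an asymptotic guarantee. Its pointers can collide, and its linearized decay rate can be $O(N^{-4})$. This paper designs a rotary partition dynamics on a ring of agents that share a heading, measure only their own workloads and do not know $N$. Suppose that the pointers start in cyclic order and that one gain lies below an explicit threshold independent of $N$. Then, for every bounded measurable region and density, the pointers never collide and the partition error is $O(N/t)$. If the workload per unit angle about the agreed reference point is bounded away from zero, the error is at most $Ce^{-ct/N}$, with constants independent of $N$. The resulting settling time $O(N)$ is of optimal order, in every such environment, among anonymous laws with bounded gain and communication range. For every continuous service cost, a suitable choice of targets drives each agent to a single global minimizer of its limiting cost over a prescribed compact set, with no Hessian condition.
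\end{abstract}

\section{Introduction}
Teams of mobile agents are increasingly used for monitoring, patrolling and responding to random events. Coverage control supplies the coordination that these missions need. It assigns a subregion to each agent and steers the agent to a position from which that subregion is served at low cost~\cite{cortes04}. As teams grow, the time taken to complete the assignment becomes as important as its final quality.

Voronoi partitions do not by themselves share the work evenly, which has motivated partitions with workload constraints~\cite{cortes10,pavone}. A particularly simple one uses pointers that rotate about a common point. Zhai, Fan and Zhang~\cite{zfz} proved exponential workload balance and collision avoidance of the pointers when this point is given in advance. On a uniform disc, the rate of their law is of order $N^{-2}$. Exponential balance has since been obtained for bars that slide along the inner boundary of an annulus~\cite{zhai26}, again by comparing adjacent workloads.

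Zhai and Li~\cite{zl} removed the beacon by giving each agent its own reference point. Their main theorem states that each agent asymptotically tracks the optimal position of its subregion. It gives no rate and rests on a nonsingular Hessian. Its proof also presumes that the pointers stay ordered and keep meeting the region, and Section~\ref{sec:case} shows that either property can fail.

The closest result on acceleration is due to Leonard and Olshevsky~\cite{lo}. Using the lifted Markov chain of~\cite{dhn}, they cover a line segment to accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ rounds. Their agents know $N$ up to a constant factor, jump to exact quantiles of a positive density, are led by an end agent, and may coincide. None of these features is used here. The pointers move continuously under workload feedback, so the unknown density remains inside a nonlinear loop, and the reference points move at the same time.

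This paper strengthens the main theorem of~\cite{zl} by redesigning the partition dynamics. The price is a few auxiliary states per agent and an upper bound on one gain. The contributions are threefold. 1)~A beacon-free law is constructed that keeps the pointers ordered and settles in time $O(N)$ for every bounded measurable region and density, without knowledge of $N$. The convergence is exponential under a positivity condition at the limiting reference point. 2)~Each agent is shown to converge to a single optimal position for any continuous cost. For the quadratic cost on convex regions with positive Lipschitz density, and reference points that start away from the boundary, the position error is at most $Ce^{-ct/N}$. 3)~A matching lower bound on the settling time is proved in every environment for laws of bounded gain and range that are anonymous or leave balanced partitions at rest.

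Several ingredients are borrowed. Sending information in two opposite directions is the idea of~\cite{dhn,lo}. The pointer law has the form of a discrete-velocity BGK relaxation of nonlinear diffusion, and the gain bound corresponds to the monotonicity condition of such schemes~\cite{bgn,ant}. The reference points use max-consensus~\cite{cortes08} with the planar midpoint rule of~\cite{cfn}. The contraction proof adapts Doeblin's minorization argument, and the lower bound uses an estimate of Lieb--Robinson type~\cite{lr}.

Section~\ref{sec:pro} sets up the problem and the partition dynamics. Section~\ref{sec:main} contains the convergence analysis and the lower bound. Section~\ref{sec:case} compares three rotary laws on a disc, and Section~\ref{sec:con} closes the paper.

\section{Problem Formulation}\label{sec:pro}
Let the coverage region $\Omega\subset\mathbb{R}^2$ be a bounded Borel set, and let the event density $\rho:\Omega\to[0,\bar\rho]$ be a Borel function, extended by zero. Write $\mu(E)=\int_E\rho(\bq)\,d\bq$ and suppose that $M=\mu(\Omega)>0$. Neither convexity, connectedness nor smoothness is required.

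The agents are indexed by $\mathbb{I}_N=\{1,\dots,N\}$ with $N\ge2$, and agent $i$ communicates with agents $i\pm1$. It holds a reference point $\br_i$ and a pointer with direction $\bd(\varphi_i)=(\cos\varphi_i,\sin\varphi_i)^T$. As in~\cite{zl}, phases are measured from a common heading. They are treated as real numbers with $\varphi_{i+N}=\varphi_i+2\pi$, and all other states are $N$-periodic in $i$. The pointers are \emph{ordered} if $\alpha_i=\varphi_{i+1}-\varphi_i>0$ for all $i$. Agent $i$ is then responsible for
\[
\Omega_i=\Omega\cap\{\br_i+s\bd(\theta)\mid s\ge0,\ \varphi_i\le\theta<\varphi_{i+1}\}.
\]
With the notation
\begin{align*}
\omega(\br,\theta)&=\int_0^\infty\rho(\br+s\bd(\theta))\,s\,ds,\\
W(\br,\theta_1,\theta_2)&=\int_{\theta_1}^{\theta_2}\omega(\br,\theta)\,d\theta,
\end{align*}
its workload is $m_i=W(\br_i,\varphi_i,\varphi_{i+1})=\mu(\Omega_i)$.

The pointer dynamics is designed as
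\begin{equation}\label{eq:ptr}
\begin{aligned}
\dot\varphi_i&=b_i-a_{i-1},\\
\dot a_i&=a_{i-1}-a_i+(\kappa m_i-a_i)/n_i,\\
\dot b_i&=b_{i+1}-b_i+(\kappa m_i-b_i)/n_i,
\end{aligned}
\end{equation}
with $\kappa>0$ and $a_i(0)=b_i(0)=\kappa m_i(0)$. The signals $a_i$ and $b_i$ travel around the ring in opposite directions and average the workloads of about $n_i$ agents on either side. Each pointer turns toward the more heavily loaded side.

Let $[\cdot]_+$ denote the componentwise positive part, and put $w_i=\alpha_i(0)/(2\pi)$. The averaging length is generated by
\begin{equation}\label{eq:size}
\begin{aligned}
\dot\sigma_i&=[\sigma_{i+1}-w_i]_+-\sigma_i, &\sigma_i(0)&=2,\\
\dot n_i&=[n_{i+1}-n_i]_++\sigma_i, &n_i(0)&=1.
\end{aligned}
\end{equation}
Since $\sum_iw_i=1$, the signal $\sigma_i$ dies out after about two trips around the ring, which makes $n_i$ comparable to $N$. The reference point is $\br_i=(\bh_i+\bl_i)/2$, where
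\begin{equation}\label{eq:ref}
\dot\bh_i=[\bh_{i+1}-\bh_i]_+,\qquad \dot\bl_i=-[\bl_i-\bl_{i+1}]_+
\end{equation}
and $\bh_i(0)=\bl_i(0)=\br_i(0)$. These equations are time-invariant and identical for all agents and all $N$. They involve no absolute position and no derivative of a workload.

\begin{assumption}\label{as}
The pointers are initially ordered. A closed axis-parallel square $Q$ of diameter $D$ contains $\Omega$, the initial reference points and the initial agent positions, and $\kappa\bar\rho D^2\le1/2$.
\end{assumption}

This assumption is in force throughout. The agents need not know the location of $Q$. They move according to $\dot\bp_i=\mathbf{u}_i$, and the performance index is $\sum_iJ_i(\bp_i,t)$ with
\[
J_i(\bp,t)=\int_{\Omega_i(t)}f(\bp,\bq)\rho(\bq)\,d\bq ,
\]
where $f$ is continuous on $\mathbb{R}^2\times\mathbb{R}^2$.

A \emph{balanced fan} $(\br^*,\boldsymbol\varphi^*)$ consists of a common reference point $\br^*\in Q$ and ordered phases whose subregions $\Omega_i^*$ all have workload $M/N$. The partition error relative to it is
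\begin{equation}\label{eq:err}
e(t)=\max_i\big\{\|\br_i(t)-\br^*\|+|W(\br^*,\varphi_i^*,\varphi_i(t))|\big\}.
\end{equation}
The second term is the workload that pointer $i$ still has to sweep. The goal is to reach a balanced fan quickly and to minimize the corresponding costs $J_i^*(\bp)=\int_{\Omega_i^*}f(\bp,\bq)\,d\mu(\bq)$. As in the theorem of~\cite{zl}, the cost is not optimized over the choice of the fan.

\section{Main Result}\label{sec:main}
The partition dynamics is analyzed first. The coverage controller is treated next, and the settling time is then shown to have the best possible order.

\subsection{Stability Analysis for Region Partition}
The proofs use the standard comparison principle for Lipschitz systems in which the right-hand side of each equation is nondecreasing in the other variables. They also use the Poisson weights $P_k(t)=e^{-t}t^k/k!$, which satisfy
\begin{equation}\label{eq:poi}
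1-\int_0^tP_k(s)\,ds=\sum_{l\le k}P_l(t)\le2^ke^{-t/2}.
\end{equation}
The inequality follows from $\sum_l2^{-l}P_l(t)=e^{-t/2}$. A bar over an indexed variable denotes its mean over $\mathbb{I}_N$.

\begin{lemma}\label{lem:order}
The system \eqref{eq:ptr}--\eqref{eq:ref} has a unique solution on $[0,\infty)$. It satisfies $\br_i\in Q$, $a_i,b_i\ge0$ and
\[
\alpha_i(t)-a_i(t)-b_i(t)\ge\tfrac12\alpha_i(0)e^{-t}.
\]
In particular, the pointers remain ordered.
\end{lemma}

\begin{proof}
For $\br\in Q$ one has
\begin{equation}\label{eq:om}
0\le\kappa\,\omega(\br,\theta)\le\kappa\bar\rho D^2/2\le1/4 .
\end{equation}
If a sector is translated by $\mathbf{v}$, the symmetric difference lies in two strips of width at most $\|\mathbf{v}\|$, so its $\mu$-measure is at most $2\bar\rho D\|\mathbf{v}\|$. A full turn contributes $M$ to $W$ for every $\br$. Hence, for arbitrary angles,
\begin{equation}\label{eq:shift}
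|W(\br,\theta_1,\theta_2)-W(\br',\theta_1,\theta_2)|\le2\bar\rho D\|\br-\br'\|.
\end{equation}

The subsystems \eqref{eq:size} and \eqref{eq:ref} are globally Lipschitz and independent of \eqref{eq:ptr}. Comparison with constants gives $\sigma_i\ge0$, $n_i\ge1$ and $\bh_i,\bl_i\in Q$. Given these signals, \eqref{eq:ptr} is globally Lipschitz by \eqref{eq:om}, which yields existence and uniqueness.

Let $[0,T)$ be the maximal interval on which the pointers are ordered. There $0\le\kappa m_i\le\alpha_i/4$, so $a_i,b_i\ge0$ by comparison. The variable $s_i=\alpha_i-a_i-b_i$ obeys
\[
\dot s_i=(\alpha_i-2\kappa m_i-s_i)/n_i\ge-s_i/n_i
\]
with $s_i(0)\ge\alpha_i(0)/2$. Thus $\alpha_i\ge s_i\ge\alpha_i(0)e^{-t}/2$, which forces $T=\infty$.
\end{proof}

\begin{lemma}\label{lem:aux}
Let $\br^*$ be the center of the smallest axis-parallel rectangle containing the points $\br_i(0)$. Then $\br^*$ lies in their convex hull. Moreover, there is $n^*\in[N/2,5N]$ such that, for $t\ge t_0=24N$,
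\begin{equation}\label{eq:aux}
\begin{aligned}
\|\br_i(t)-\br^*\|&\le DN^{-2}e^{-t/(5N)},\\
|n_i(t)-n^*|&\le9N^{-2}e^{-t/(5N)}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The first claim is from~\cite{cfn}, and its short proof is recalled. If it fails, some $\mathbf{v}$ has $\mathbf{v}^T(\br_i(0)-\br^*)>0$ for all $i$, and by reflection one may take $v_1,v_2\ge0$. Let $x_1,x_2$ be the half-widths of the rectangle. A point on its left side gives $v_2x_2>v_1x_1$, while a point on its bottom side gives the opposite inequality.

To bound $\sigma_i$ from below, choose a periodic sequence with $\zeta_{i+1}-\zeta_i=w_i-1/N$ and $\min_i\zeta_i=0$. Then $\zeta_i\le1$, and $1-t/N+\zeta_i$ is a subsolution of the $\sigma$-equation. Hence $\sigma_i\ge1-t/N$ and $n_i(N)\ge N/2$. For an upper bound, set
\[
\hat\sigma_i(t)=\sum_{k\ge0}P_k(t)\Big[2-\sum_{j=i}^{i+k-1}w_j\Big]_+ .
\]
Then $\hat\sigma_i(0)=2$ and
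\[
\dot{\hat\sigma}_i+\hat\sigma_i=\sum_{k\ge0}P_k(t)\Big[2-\sum_{j=i}^{i+k}w_j\Big]_+\ge[\hat\sigma_{i+1}-w_i]_+ .
\]
Therefore $\sigma_i\le\hat\sigma_i\le2\sum_{k<2N}P_k(t)$. The function $\max_in_i$ is nondecreasing, with derivative at most $\max_i\sigma_i$ almost everywhere. By \eqref{eq:poi}, it has a limit $n^*\in[N/2,1+4N]$, and
\begin{equation}\label{eq:nmax}
n^*-\max_in_i(t)\le4\cdot4^Ne^{-t/2}.
\end{equation}

Now let $v_i$ be nondecreasing functions on the ring with $\dot v_i\ge v_{i+1}-v_i$, whose values at time $\tau$ differ by at most $\Delta$. Let $v_j(\tau)$ be the largest of these values and put $x_k=v_j(\tau)-v_{j-k}$. Then $x_0\le0$ and $\dot x_k\le x_{k-1}-x_k$ for $t\ge\tau$, so comparison gives
\begin{equation}\label{eq:chain}
x_k(t)\le\Delta\,2^ke^{-(t-\tau)/2},\qquad 0\le k<N .
\end{equation}
Applied to the coordinates of $\bh_i$ and $-\bl_i$ with $\tau=0$, this yields $\|\br_i-\br^*\|\le D2^Ne^{-t/2}$. Applied to $n_i$ with $\tau=t/2$ and combined with \eqref{eq:nmax}, it yields
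\[
0\le n^*-n_i(t)\le(4\cdot4^N+5N2^N)e^{-t/4}\le9\cdot4^Ne^{-t/4}.
\]
For $t\ge24N$ one has $4^Ne^{-t/8}\le5^{-N}\le N^{-2}$ and $e^{-t/8}\le e^{-t/(5N)}$, which gives \eqref{eq:aux}.
\end{proof}

The next lemma converts the nonlinear pointer dynamics into a perturbed averaging process. Put $\gamma=1/n^*$, so that $1/5\le\gamma N\le2$, and define
\[
Y_i(\theta)=\kappa\big(W(\br^*,0,\theta)-iM/N\big),\qquad y_i=Y_i(\varphi_i).
\]
The sequence $y_i$ is periodic, and it is constant exactly when the phases form a balanced fan about $\br^*$. By \eqref{eq:om}, the difference quotients of $Y_i$ lie in $[0,1/4]$. The contraction principle therefore defines a function $Z_i$ on $\mathbb{R}$ through
\[
Z_i(S)=Y_i\big(S+2Z_i(S)\big).
\]
Its difference quotients have the form $\beta/(1-2\beta)$ with $\beta\in[0,1/4]$, so they lie in $[0,1/2]$.

\begin{lemma}\label{lem:red}
For $t\ge t_0$ there are $C^1$ functions $A_i,B_i,S_i$ and numbers $\beta_i(t)\in[0,1/4]$ such that $A_i$, $B_i$ and $z_i=Z_i(S_i)$ are periodic in $i$ and
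\begin{equation}\label{eq:red}
\begin{aligned}
\dot A_i&=A_{i-1}-A_i+\gamma(y_i-A_i)+E_i^a,\\
\dot B_i&=B_{i+1}-B_i+\gamma(y_i-B_i)+E_i^b,\\
\dot S_i&=\gamma(1-2\beta_i)(A_i+B_i-2z_i)+E_i^s,\\
y_i&=\beta_i(A_i+B_i)+(1-2\beta_i)z_i .
\end{aligned}
\end{equation}
Each $E$-term is at most $\eta(t)/N$ in modulus, where $\eta(t)=C_0e^{-t/(10N)}$ and $C_0$ is an absolute constant. At time $t_0$, all $A_i,B_i,z_i$ lie in an interval of length $6\pi$.
\end{lemma}

\begin{proof}
Let $m_i^0=W(\br^*,\varphi_i,\varphi_{i+1})$, so that $\kappa m_i^0=y_{i+1}-y_i+\kappa M/N$. Then
\[
\dot a_i=a_{i-1}-a_i+\gamma(\kappa m_i^0-a_i)+g_i^a
\]
with $g_i^a=(1/n_i-\gamma)(\kappa m_i-a_i)+\gamma\kappa(m_i-m_i^0)$. Define $g_i^b$ in the same way. Lemma~\ref{lem:order} gives $|\kappa m_i-a_i|\le\alpha_i$ and $|\kappa m_i-b_i|\le\alpha_i$. Together with $\sum_i\alpha_i=2\pi$, \eqref{eq:shift} and \eqref{eq:aux}, this leads to
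\begin{equation}\label{eq:g}
\sum_i|g_i^a|,\ \sum_i|g_i^b|\le60N^{-2}e^{-t/(5N)}.
\end{equation}

Define the periodic sequence $E_i^a$ by $E_0^a=0$ and $E_{i+1}^a-E_i^a=g_i^a-\bar g^a$. Let $A_i$ solve the first line of \eqref{eq:red}, with $A_0=y_0$ and $A_{i+1}-A_i=a_i-\bar a$ at time $t_0$. Both sides of the last identity solve the same linear system, so it holds for all $t\ge t_0$. Construct $E_i^b$ and $B_i$ from $b_i$ likewise. It follows that
\[
\dot\varphi_i=(B_{i+1}-B_i)+(A_{i-1}-A_i)+\bar b-\bar a .
\]
Thus $S_i=\varphi_i-A_i-B_i$ satisfies
\[
\dot S_i=\gamma(A_i+B_i-2y_i)+E_i^s
\]
with $E_i^s=\bar b-\bar a-E_i^a-E_i^b$. The sequence $z_i$ is periodic because $S_{i+N}=S_i+2\pi$ and $Y_{i+N}(\theta+2\pi)=Y_i(\theta)$. Moreover,
\begin{align*}
y_i-z_i&=Y_i(S_i+A_i+B_i)-Y_i(S_i+2z_i)\\
&=\beta_i(A_i+B_i-2z_i)
\end{align*}
for some $\beta_i\in[0,1/4]$, which proves \eqref{eq:red}.

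The difference $\bar b-\bar a$ has derivative $-\gamma(\bar b-\bar a)+\bar g^b-\bar g^a$, and its modulus at $t_0$ is at most $2\pi/N$. Hence
\[
|\bar b-\bar a|\le\frac{2\pi}{N}e^{-(t-t_0)/(5N)}+\frac{120\,t}{N^3}e^{-t/(5N)} .
\]
This estimate and \eqref{eq:g} give the bound on the $E$-terms.

At time $t_0$ one has $|y_i-y_0|\le\kappa M\le\pi/2$ and $|A_i-y_0|,|B_i-y_0|\le2\pi$. The last line of \eqref{eq:red} then gives $|z_i-y_0|\le3\pi$.
\end{proof}

Note that $y_i$ is a convex combination of $A_i,B_i,z_i$, and that $\dot z_i$ lies between $0$ and $\dot S_i/2$ almost everywhere. The largest of the $3N$ numbers $A_i,B_i,z_i$ therefore has derivative at most $\eta/N$ almost everywhere. After time $\tau$ it can rise by at most $\int_\tau^\infty\eta/N=10\eta(\tau)$, and the smallest can fall by at most the same amount. Let $I(\tau)$ be the smallest closed interval that contains all these numbers at all times $t\ge\tau$. Then $|I(t_0)|\le6\pi+20C_0$. The key step is that $I(\tau)$ contracts even when $\omega$ vanishes on whole intervals of angles.

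\begin{lemma}\label{lem:con}
Let $\varepsilon=e^{-4}/1200$. Suppose that $\tau\ge t_0$ and $\delta,U>0$ satisfy $|I(\tau)|\le\delta$, $\eta(\tau)\le\varepsilon^2\delta$ and
\begin{equation}\label{eq:grow}
Z_i(S+U)\ge Z_i(S)+\delta\quad\text{for all } i \text{ and } S.
\end{equation}
Then, with $T=NU/(\varepsilon\delta)$,
\[
|I(\tau+2N+T)|\le(1-\varepsilon/2)\delta .
\]
\end{lemma}

\begin{proof}
Subtract a common constant from $A_i,B_i,y_i,Z_i$ so that $I(\tau)\subset[0,\delta]$. Put $\tau'=\tau+2N$ and
\[
G=\{t\in[\tau',\tau'+T]\mid\bar z(t-2N)\ge\delta/2\}.
\]
Reflecting $A_i,B_i,y_i,z_i$ about $\delta/2$, with $S_i$ replaced by $-S_i$ and $Z_i(S)$ by $\delta-Z_i(-S)$, preserves \eqref{eq:red}, \eqref{eq:grow} and the slope bounds. One may thus assume that the closed set $G$ has measure at least $T/2$. With $\nu=5\varepsilon^2\delta$, all $E$-terms are bounded by $\gamma\nu$ after time $\tau$.

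We first bound $A_i$ and $B_i$ from below on $G$. Since $\dot S_i\ge-2\gamma z_i-\gamma\nu$, one gets $\dot z_i\ge-\gamma(z_i+\nu)$. For $t\ge\tau'$ and $0\le s\le2N$, this implies
\[
z_i(t-s)+\nu\ge e^{-\gamma(2N-s)}z_i(t-2N).
\]
Because $y_i\ge z_i/2$, the nonnegative functions $\tilde A_i=A_i+2\nu$ satisfy
\[
\dot{\tilde A}_i\ge\tilde A_{i-1}-(1+\gamma)\tilde A_i+\tfrac\gamma2(z_i+\nu).
\]
Variation of constants now yields
\begin{align*}
\tilde A_i(t)&\ge\frac\gamma2\int_0^{2N}e^{-\gamma s}\sum_{k\ge0}P_k(s)\big(z_{i-k}(t-s)+\nu\big)ds\\
&\ge\frac\gamma2e^{-2\gamma N}\sum_{k=0}^{N-1}z_{i-k}(t-2N)\int_0^{2N}P_k(s)\,ds .
\end{align*}
By \eqref{eq:poi}, each of the last integrals is at least $1-2^{N-1}e^{-N}\ge1/2$. Since $1/5\le\gamma N\le2$, it follows that $\tilde A_i(t)\ge60\varepsilon\,\bar z(t-2N)$. The same argument applies to $B_i$, and hence
\begin{equation}\label{eq:AB}
A_i(t),\,B_i(t)\ge30\varepsilon\delta-2\nu\ge20\varepsilon\delta,\qquad t\in G .
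\end{equation}

We next find one time at which all $z_i$ are bounded from below. Whenever $t\ge\tau'$ and $z_i(t)\le\varepsilon\delta$, \eqref{eq:red} and \eqref{eq:AB} give
\[
\dot S_i\ge\gamma\Big(\frac{A_i+B_i}{2}-2z_i-\nu\Big)\ge\gamma\varepsilon\delta\,(20\cdot\mathbf{1}_G-3).
\]
Let $\Phi(t)$ be the integral of the right-hand side over $[\tau',t]$. Then $\Phi(\tau'+T)\ge7\gamma\varepsilon\delta T\ge U$. Let $t^*$ be the first time at which $\Phi=U$. Since $\Phi$ is strictly decreasing off the closed set $G$, one has $t^*\in G$.

Suppose that $z_i(t^*)<\varepsilon\delta$. If $z_i<\varepsilon\delta$ on all of $[\tau',t^*]$, then $S_i(t^*)\ge S_i(\tau')+U$, and \eqref{eq:grow} gives $z_i(t^*)\ge\delta$. Otherwise, let $t'$ be the last time in that interval with $z_i(t')\ge\varepsilon\delta$. Then
\[
S_i(t^*)-S_i(t')\ge\Phi(t^*)-\Phi(t')\ge0,
\]
so $z_i(t^*)\ge\varepsilon\delta$. Both cases are contradictory.

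In view of \eqref{eq:AB}, all $3N$ numbers lie in $[\varepsilon\delta,\delta]$ at time $t^*$. Afterwards none exceeds $\delta$, and the smallest falls by at most $10\varepsilon^2\delta\le\varepsilon\delta/2$.
\end{proof}

\subsection{Design of Coverage Controller}
The agents use the control input of~\cite{zl},
\begin{equation}\label{eq:u}
\mathbf{u}_i=-\kappa_p(\bp_i-\bp_i^*),\qquad\kappa_p>0 .
\end{equation}
For a general cost, an exact minimizer of $J_i(\cdot,t)$ need not be unique or continuous in $t$, so the target needs a tie-breaking rule. Let $K_i$ be any nonempty compact set of candidate positions. Fix a continuous map $\chi_i$ from a compact subset of $[0,1]$ onto $K_i$, for instance a restricted Peano curve. Set $\bp_i^*(t)=\chi_i(\lambda_i(t))$, where $\lambda_i(t)$ is the least $\lambda$ with
\begin{equation}\label{eq:sel}
J_i(\chi_i(\lambda),t)\le\min_{\bp\in K_i}J_i(\bp,t)+(1+t)^{-1/2}.
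\end{equation}
Since $J_i$ is continuous, $\lambda_i$ is lower semicontinuous. The target is thus measurable, and \eqref{eq:u} has an absolutely continuous solution.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the pointers of \eqref{eq:ptr}--\eqref{eq:ref} never collide, and there is a balanced fan $(\br^*,\boldsymbol\varphi^*)$ with the following properties.
\begin{enumerate}
\item For all $t>0$, $e(t)\le CN/t$.
\item If $\omega(\br^*,\theta)\ge\underline\omega>0$ for almost all $\theta$, then for all $t\ge0$
\[
e(t)+\max_i|\varphi_i(t)-\varphi_i^*|\le Ce^{-ct/N}.
\]
\item For every continuous $f$, under \eqref{eq:u} and \eqref{eq:sel}, $\bp_i(t)$ and $\bp_i^*(t)$ converge to the same global minimizer of $J_i^*$ over $K_i$.
\item Suppose instead that $\nabla_\bp f$ and $\nabla_\bp^2f$ are continuous, and that $\bp_i^*(t)\in Q$ is a continuous path of critical points of $J_i(\cdot,t)$ with bounded inverse Hessians. Then $\bp_i(t)$ and $\bp_i^*(t)$ converge to the same critical point of $J_i^*$. The errors are $O(1/t)$, and they are $O(e^{-\min\{c,\kappa_p\}t/(2N)})$ under the condition of 2).
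\end{enumerate}
The constants $C,c>0$ depend only on $\kappa,\bar\rho,D,M$ and, in 2), on $\underline\omega$. The implied constants in 4) may depend on $N$, $f$ and the solution.
\end{theorem}

\begin{proof}
Collisions are excluded by Lemma~\ref{lem:order}. Put $\delta_0=6\pi+C_0/\varepsilon^2$ and $\delta_k=(1-\varepsilon/2)^k\delta_0$. Let $U_k$ satisfy \eqref{eq:grow} with $\delta=\delta_k$, and define
\[
\tau_0=t_0,\qquad\tau_{k+1}=\tau_k+2N+NU_k/(\varepsilon\delta_k).
\]
Since $\tau_k\ge2Nk$, one has $\eta(\tau_k)\le C_0e^{-k/5}\le\varepsilon^2\delta_k$. Lemma~\ref{lem:con} and induction give $|I(\tau_k)|\le\delta_k$.

To choose $U_k$, put $\theta=S+2Z_i(S)$. Monotonicity of $Z_i$ and $Y_i$ implies
\[
Z_i(S+U)-Z_i(S)\ge Y_i(\theta+U)-Y_i(\theta).
\]
Hence $U_k=2\pi\lceil\delta_0/(\kappa M)\rceil$ is always admissible. With this choice, a geometric sum gives $\tau_{k+1}\le CN/\delta_k$, and so $|I(t)|\le CN/t$ for $t\ge t_0$. Under the condition of 2), $U_k=\delta_k/(\kappa\underline\omega)$ is admissible. Then $\tau_{k+1}-\tau_k$ is a fixed multiple of $N$, and $|I(t)|\le Ce^{-ct/N}$.

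The nested intervals $I(t)$ shrink to a point $y^*$, and $|y_i(t)-y^*|\le|I(t)|$. Each $Y_i$ is onto, so one can choose phases with $Y_i(\varphi_i^*)=y^*$ and $\varphi_{i+N}^*=\varphi_i^*+2\pi$. They form a balanced fan about $\br^*$, and
\[
\kappa W(\br^*,\varphi_i^*,\varphi_i(t))=y_i(t)-y^* .
\]
Together with \eqref{eq:aux}, this proves both bounds on $e(t)$ for $t\ge t_0$.

For $t\le t_0$, note that $|\dot{\bar\varphi}|=|\bar b-\bar a|\le2\pi/N$ and that $|\varphi_i-\bar\varphi|\le2\pi$ for $i\in\mathbb{I}_N$. Thus $|\varphi_i(t)-\varphi_i(t_0)|\le52\pi$ and $e(t)\le C$, which suffices because $t/N\le24$. In case 2) one also has $|\varphi_i-\varphi_i^*|\le e/\underline\omega$. This proves 1) and 2).

For the remaining claims, the strip estimate in the proof of Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:sym}
\mu(\Omega_i(t)\,\triangle\,\Omega_i^*)\le2(1+\bar\rho D)\,e(t).
\end{equation}
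Under \eqref{eq:u}, $\bp_i$ stays in the closed convex hull of $\bp_i(0)$ and the targets. For any point $\hat\bp$, variation of constants yields
\begin{equation}\label{eq:track}
\begin{aligned}
\|\bp_i(t)-\hat\bp\|\le{}&e^{-\kappa_pt/2}\|\bp_i(t/2)-\hat\bp\|\\
&+\sup_{s\ge t/2}\|\bp_i^*(s)-\hat\bp\| .
\end{aligned}
\end{equation}
It is therefore enough to study the targets.

For 3), let $\lambda^*$ be the least parameter for which $\chi_i(\lambda^*)$ minimizes $J_i^*$ over $K_i$. By 1) and \eqref{eq:sym}, $J_i(\cdot,t)-J_i^*=O(1/t)$ uniformly on $K_i$. Thus $\lambda^*$ satisfies \eqref{eq:sel} for large $t$, and $\lambda_i(t)\le\lambda^*$. Conversely, passing to the limit in \eqref{eq:sel} shows that every cluster point of $\lambda_i(t)$ parametrizes a minimizer, and so is at least $\lambda^*$. Hence $\bp_i^*(t)\to\chi_i(\lambda^*)$.

For 4), \eqref{eq:sym} shows that the gradient and Hessian of $J_i(\cdot,t)$ differ from those of $J_i^*$ by $O(e(t))$, uniformly on $Q$. A cluster point $\hat\bp$ of $\bp_i^*(t)$ is therefore a nondegenerate critical point of $J_i^*$. On a small closed disc about it, $\|\nabla J_i^*(\bp)\|\ge c'\|\bp-\hat\bp\|$ with $c'>0$. Since $\nabla J_i^*(\bp_i^*(t))=O(e(t))$, the path cannot meet the boundary of this disc at large times. It thus stays inside eventually, and $\|\bp_i^*(t)-\hat\bp\|=O(e(t))$.
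\end{proof}

Claim 4) is the setting of~\cite{zl}, now with a limit and a rate. By \eqref{eq:sym}, in case 2) every workload is within a factor $1\pm\epsilon$ of $M/N$ after time $O(N\log(N/\epsilon))$.

Two consequences follow. The first concerns the location problem $f(\bp,\bq)=\|\bp-\bq\|^2$. Its target is the centroid $\bc_i$ of $\Omega_i$, with $\bc_i=\br_i$ if $m_i=0$. Let $\bc_i^*$ be the centroid of $\Omega_i^*$.

\begin{corollary}
With $\bp_i^*=\bc_i$, one always has $\bp_i(t)\to\bc_i^*$. Suppose in addition that $\Omega$ is convex and contains the discs of radius $d_0>0$ about the points $\br_i(0)$, and that $\rho$ is Lipschitz on $\Omega$ with $\rho\ge\underline\rho>0$. Then
\[
\|\bp_i(t)-\bc_i^*\|+\|\bp_i(t)-\bc_i(t)\|\le Ce^{-ct/N},
\]
where $C,c>0$ depend only on $\Omega,\rho,D,d_0,\kappa$ and $\kappa_p$.
\end{corollary}

\begin{proof}
The $\mu$-integral of $\bq-\bc_i$ equals $0$ over $\Omega_i$ and $(M/N)(\bc_i^*-\bc_i)$ over $\Omega_i^*$. Hence \eqref{eq:sym} gives $\|\bc_i-\bc_i^*\|\le CNe(t)$, and the first claim follows from \eqref{eq:track}.

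In the convex case, Lemma~\ref{lem:aux} shows that the disc of radius $d_0$ about $\br^*$ lies in $\Omega$. Claim 2) of Theorem~\ref{thm:main} thus holds with $\underline\omega=\underline\rho d_0^2/2$. For $\|\br-\br^*\|\le d_0/2$, let $\ell(\br,\theta)$ be the distance from $\br$ to $\partial\Omega$ along $\bd(\theta)$. The closure of $\Omega$ contains the convex hull of $\br+\ell\bd(\theta)$ and the disc of radius $d_0/2$ about $\br$. For two such points this gives
\[
\ell(\br',\theta')\ge\ell(\br,\theta)\Big(1-\frac{2}{d_0}\big(\|\br-\br'\|+D|\theta-\theta'|\big)\Big).
\]
So $\ell$ is Lipschitz, and so is the ray centroid
\[
\mathbf{g}(\br,\theta)=\br+\frac{\bd(\theta)}{\omega(\br,\theta)}\int_0^{\ell(\br,\theta)}\rho(\br+s\bd(\theta))\,s^2ds .
\]
The centroid of a sector is a weighted mean of $\mathbf{g}$ over its angles, and $\varphi_{i+1}^*-\varphi_i^*\le M/(N\underline\omega)$. It follows that $\|\bc_i-\bc_i^*\|\le C(e(t)+1/N)$ when $e(t)\le d_0/2$, and this bound is trivial otherwise. Since $\min\{Nx,x+1/N\}\le x+\sqrt{x}$ for $x\ge0$, one gets $\|\bc_i-\bc_i^*\|\le C(e(t)+\sqrt{e(t)})$. Now apply \eqref{eq:track}.
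\end{proof}

In a nonconvex region, $\br^*$ may fall outside $\Omega$. The exponential rate can still be secured by letting one agent, identified without communication, keep its reference point.

\begin{corollary}
Let $j$ be the unique agent for which $[\varphi_j(0),\varphi_{j+1}(0))$ contains a multiple of $2\pi$. Replace \eqref{eq:ref} by $\dot\br_j=\mathbf{0}$ and $\dot\br_i=\br_{i+1}-\br_i$ for $i\ne j$. Then Theorem~\ref{thm:main} holds with $\br^*=\br_j(0)$. If $\rho\ge\underline\rho>0$ on the discs of radius $d_0$ about the initial reference points, claim 2) applies with $\underline\omega=\underline\rho d_0^2/2$, whatever the shape of $\Omega$.
\end{corollary}

\begin{proof}
The reference points remain in $Q$. The distances $x_k=\|\br_{j-k}-\br_j\|$ satisfy $x_0=0$ and $\dot x_k\le x_{k-1}-x_k$ almost everywhere, so \eqref{eq:chain} and \eqref{eq:aux} hold. No other property of \eqref{eq:ref} was used to prove the theorem.
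\end{proof}

\subsection{Optimality of the Settling Time}
Any continuous-time law can be accelerated by enlarging its gains, so laws must be compared at gains that do not grow with $N$. Fix an environment $(\Omega,\rho)$ and the square $Q$. Consider a partition law in which agent $i$ has a state $\xi_i$, of any dimension, that includes $\varphi_i$ and $\br_i$. Its solutions are assumed to be absolutely continuous on $[0,\infty)$. Call the law \emph{$(R,\Lambda)$-local} if the following conditions hold for ordered initial phases and initial reference points in $Q$.
\begin{enumerate}
\item[(a)] The state $\xi_i(0)$ depends only on the initial phases and reference points within $R$ hops of agent $i$. It satisfies $\|\xi_i(0)\|_\infty\le\Lambda$ whenever $\varphi_1(0),\dots,\varphi_N(0)\in[0,4\pi]$.
\item[(b)] Any two solutions satisfy, almost everywhere,
\[
\|\dot\xi_i-\dot\xi_i'\|_\infty\le\Lambda\max_{|j-i|\le R}\|\xi_j-\xi_j'\|_\infty .
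\]
\item[(c)] The law is anonymous, meaning that it commutes with cyclic renumbering of the agents, or else it leaves every initially balanced fan at rest.
\end{enumerate}
Such a law may vary with time and may know both $N$ and the environment. The law \eqref{eq:ptr}--\eqref{eq:ref}, with $w_i$ counted as a constant state, is $(1,\Lambda)$-local with $\Lambda$ independent of $N$. This follows from \eqref{eq:om}, \eqref{eq:shift}, $n_i\ge1$ and $\kappa m_i,a_i,b_i\in[0,2\pi]$.

\begin{theorem}\label{thm:low}
Let $\epsilon_0=M/(30(1+\bar\rho D))$, and let $N$ be sufficiently large in terms of $R,\Lambda,\bar\rho,D,M$. For every $(R,\Lambda)$-local law and every $t\le N/(80R\Lambda)$, there is an ordered initial condition with a common reference point for which $e(t)>\epsilon_0$ relative to every balanced fan.
\end{theorem}

\begin{proof}
Take a balanced fan with phases $\phi(i)$ and $\phi(0)=0$, and interpolate $\phi$ linearly between the integers. Put $k=\lfloor N/6\rfloor$ and $j=\lfloor N/2\rfloor$. Let $\psi$ be $1$-periodic, equal to $0$ on $[-1/8,1/8]$, equal to $1$ on $[3/8,5/8]$, and linear in between. Consider three runs whose reference points start at that of the fan and whose initial phases are
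\begin{gather*}
\varphi_i^{(1)}(0)=\phi(i),\qquad\varphi_i^{(2)}(0)=\phi(i+k),\\
\varphi_i^{(3)}(0)=\phi\big(i+k\psi(i/N)\big).
\end{gather*}
The third is ordered because $4k/N<1$. Either alternative in (c) gives $\varphi_i^{(2)}(t)=\varphi_{i+k}^{(1)}(t)$.

Let $L=\lceil N/(10R)\rceil$. For large $N$, the initial data of run 3 agree with those of run 1 within $LR$ hops of agent $0$, and with those of run 2 within $LR$ hops of agent $j$. For either pair, let $\Delta_l(t)$ be the largest state difference within $lR$ hops of that agent. Conditions (a) and (b) give $\Delta_l(t)\le\Lambda\int_0^t\Delta_{l+1}$ for $l<L$. Gronwall's inequality on the whole ring gives $\Delta_L(t)\le2\Lambda e^{\Lambda t}$. Since $\Lambda t\le L/8$,
\[
\Delta_0(t)\le2\Lambda e^{\Lambda t}\frac{(\Lambda t)^L}{L!}\le2\Lambda\Big(\frac{e^{9/8}}{8}\Big)^L\le2\Lambda\,2^{-L}.
\]
At time $t$, the differences $\br_0^{(3)}-\br_0^{(1)}$, $\varphi_0^{(3)}-\varphi_0^{(1)}$ and $\varphi_j^{(3)}-\varphi_{j+k}^{(1)}$ are therefore $o(1)$ as $N\to\infty$.

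Suppose that runs 1 and 3 have error at most $\epsilon_0$ at time $t$, relative to balanced fans about $\br'$ and $\br''$ respectively. Then $\|\br'-\br''\|\le2\epsilon_0+o(1)$, and
\begin{align*}
\big|W(\br',\varphi_0^{(1)},\varphi_{j+k}^{(1)})-(j+k)M/N\big|&\le2\epsilon_0,\\
\big|W(\br'',\varphi_0^{(3)},\varphi_j^{(3)})-jM/N\big|&\le2\epsilon_0 .
\end{align*}
By \eqref{eq:shift} and $\omega\le\bar\rho D^2/2$, the two values of $W$ differ by at most $4\bar\rho D\epsilon_0+o(1)$. Hence $kM/N\le4M/30+o(1)$, which contradicts $k/N\to1/6$.
\end{proof}

For each fixed accuracy $\epsilon\le\epsilon_0$, the best worst-case settling time in this class is thus $\Theta(N)$ in every environment, and \eqref{eq:ptr}--\eqref{eq:ref} attains it. Likewise, a global estimate $e(t)\le Ce^{-\lambda_Nt}$ with $C$ independent of $N$ forces $\lambda_N=O(1/N)$. No optimality is claimed for the dependence on $\epsilon$.

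\section{Case Study}\label{sec:case}
This section compares the three rotary laws analytically, without simulation. Let $\Omega$ be the unit disc with $\rho=1$. When all reference points are at its center, $\omega=1/2$ and $m_i=\alpha_i/2$.

The dynamics of~\cite{zl} is the gradient flow, with gains $\kappa_\varphi$ and $\kappa_r$, of
\[
V=\frac12\sum_i(m_i-m_{i+1})^2+\frac12\sum_i\|\br_i-\br_{i+1}\|^2 .
\]
With the reference points at the center, it gives
\[
\dot\alpha_i=-\frac{\kappa_\varphi}{4}(\alpha_{i-2}-4\alpha_{i-1}+6\alpha_i-4\alpha_{i+1}+\alpha_{i+2}).
\]
For $N=5$ and $\boldsymbol\alpha=(\pi,0,0,0,\pi)$, one gets $\dot\alpha_3<0$. The vector field, written in terms of $W$, is smooth near this state. By continuous dependence, every sufficiently close ordered initial condition leads to a collision of pointers. Also, if the common reference point lies outside the disc and all pointers miss it, then $\nabla V=0$, and one agent keeps the entire workload forever. Theorem~\ref{thm:main} covers both kinds of initial condition.

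Next, linearize that flow at the equally spaced fan about the center, with $N\ge5$. A null vector of the Hessian of $V$ shifts all reference points equally and preserves balance to first order. Its phase part therefore contains only the Fourier modes $0$ and $\pm1$. The phase perturbation $\cos(4\pi i/N)$ is orthogonal to these modes and has Rayleigh quotient $4\sin^4(2\pi/N)$. Some decaying mode thus has rate at most $4\kappa_\varphi\sin^4(2\pi/N)=O(N^{-4})$.

The law $\dot\varphi_i=\kappa_\varphi(m_i-m_{i-1})$ of~\cite{zfz}, with its beacon at the center, has the ordered solution
\[
\varphi_i(t)=\frac{2\pi i}{N}+\frac12e^{-2\kappa_\varphi t\sin^2(\pi/N)}\sin\frac{2\pi i}{N},
\]
which takes time of order $N^2$ to settle. From the same initial condition, the proposed law has error at most $Ce^{-ct/N}$. The constants in our proof are conservative, so this comparison concerns large teams.

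\section{Conclusion}\label{sec:con}
A beacon-free rotary partition law was developed for agents that know neither the environment nor the size of their team. Under an explicit gain bound, it keeps the pointers ordered and reaches any fixed partition accuracy in time proportional to $N$. No anonymous law of bounded gain and range improves on this order. The convergence is exponential when the angular workload density at the limiting reference point is bounded away from zero, and the agents converge to optimal positions without a Hessian condition. Optimizing the location and orientation of the fan, and dispensing with the common heading, are left for future work.

\end{document}
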